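\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mse}{\texttt{mse}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\begin{document}

\title{The Value of Erasure Feedback in Multi-Process Estimation With Linear Signal-Independent Policies:\\ A Square-Root Law for Identical Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A shared sensor reports $K$ independent Ornstein-Uhlenbeck processes through a rate-limited exponential server and a channel with erasure probability $\epsilon$. We ask how much erasure feedback lowers the minimum long-term average sum mean square error (MSE). The minimum is taken over all \emph{linear signal-independent} policies: a packet may carry any linear combination of past and present process values, and its timing and coefficients may follow any causal rule that does not look at those values. For identical processes, a fixed delivery rate per process, and large $\epsilon K$, we prove that feedback is worth $\Theta(\sqrt{\epsilon K})$, out of a sum MSE of order $K$. In contrast, policies that send one fresh process value per packet lose at least order $\epsilon K$ without feedback. The achievability part holds for arbitrary process parameters: a feedback-free policy matches the best such scheduler with feedback, up to $2+2\sqrt{\epsilon K}$ times the largest process variance. The converse rests on a deterministic inequality, which says that one stream of linear measurements cannot be efficient for two receivers when one of them gets extra packets. For arbitrary parameters, we also show that no linear policy beats the causal distortion-rate function evaluated at \emph{one nat per delivered packet}. Finally, for complex Wiener processes with arbitrary variances, unit service times, and no erasures, we give an exactly optimal linear policy.
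\end{abstract}

\section{Introduction}

We study how well one sensor can keep a remote receiver informed about many random processes over a lossy link, and how much of this performance depends on acknowledgments.

The usual approach to such problems goes through the age of information (AoI) \cite{survey}. When sampling instants do not depend on the signal, the mean square error (MSE) of a Wiener or Ornstein-Uhlenbeck (OU) process is an increasing function of its age \cite{sun,ornee}. Sampling of one Wiener process over an unreliable channel with feedback is solved in \cite{pan}. For several sources, \cite{bedewy} optimizes sampling and scheduling jointly, while \cite{kadota,whittle,leny} develop relaxations and index policies. In these works, the decision is \emph{which} source to observe, and when.

Our starting point is the work of Banawan, Arafa, and Seddik \cite{bas}. There, $K$ OU processes share a sensor, an exponential server, a sampling budget, and an erasure channel. The authors fix maximum-age-first scheduling when erasure feedback is present and round-robin scheduling when it is absent, and they optimize a stationary waiting rule in each case. They do not determine the minimum sum MSE over all signal-independent policies, nor the gap between the two minima.

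The gap depends on a freedom that is particular to a \emph{shared} sensor. Since it sees all the processes, it can put any linear combination of them into the one real number that a packet carries. Linear combinations are known to help over lossy links \cite{robinson}, and linear encoders for a scalar source with and without feedback are studied in \cite{dey}. For vector Gauss-Markov sources, \cite{noh} designs measurement vectors greedily and points out the difficulty of optimizing them jointly over time. Once processes are mixed, the MSE is no longer a function of ages. A receiver can profit from packets that do not let it decode any single process, so converses based on AoI or on decoding delay do not apply.

In this paper, we prove converses for the whole class of linear signal-independent policies. Let $\nu$ be the largest sustainable rate of delivered packets, let $a_{\max}$ be the largest process variance, and let $\cS(\nu)$ be the sum MSE of ideal periodic sampling with the best split of $\nu$ among the processes. Our results are as follows.
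\begin{enumerate}
\item \emph{A square-root law (Theorems~\ref{thm:fb} and \ref{thm:nf}).} Take identical processes of variance $a$ and decay rate $\theta$, fix $\theta K/\nu$, and let $\epsilon K\geq1$. The minimum sum MSE exceeds $\cS(\nu)$ by at most $2a$ with feedback, and by $\Theta(a\sqrt{\epsilon K})$ without feedback. Without feedback and without mixing, the excess is $\Omega(a\epsilon K)$.
\item \emph{Arbitrary parameters (Theorems~\ref{thm:fb} and \ref{thm:nf}).} A feedback-free linear policy achieves $\cS(\nu)+2a_{\max}(1+\sqrt{\epsilon K})$, while no scheduler with feedback goes below $\cS(\nu)$. No linear policy goes below the causal distortion-rate function at $\nu$ nats per unit time, although its packets have infinite precision.
\item \emph{An exact solution (Theorem~\ref{thm:exact}).} For complex Wiener processes with arbitrary variances, unit service times, and no erasures, it is optimal among linear policies to add up the processes on $K$ carriers placed at an electrostatic equilibrium.
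\end{enumerate}

The main contribution is the lower bound of order $\sqrt{\epsilon K}$. The number of packets delivered in one refresh cycle fluctuates by about $\sqrt{\epsilon K}$, but this alone proves little: to first order, the gains in lucky cycles cancel the losses in unlucky ones. We use instead that a sensor without feedback sends the \emph{same} packets in both cases. Lemma~\ref{lem:two} shows that every packet by which a lucky receiver leads an unlucky one forces a fixed amount of waste.

The achievability proofs combine known ideas. The allocation problem defining $\cS$ appears in web crawling \cite{cho}. We order the readings by the interleaved arithmetic progressions of \cite{recharging}, and we protect them by random linear coding \cite{lun}, whose missing rank behaves as a queue \cite{arq}.

\section{System Model}

The processes are independent and stationary, with
\begin{align}
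dX_t^{[k]}=-\theta_kX_t^{[k]}dt+\sigma_kdW_t^{[k]},\qquad k=1,\dots,K,
\end{align}
where $\theta_k,\sigma_k>0$. We write $\lambda_k=2\theta_k$, $a_k=\sigma_k^2/(2\theta_k)$ for the variance, and $a_{\max}=\max_ka_k$.

Packet $n$ enters service at time $S_n\geq0$ and leaves at $S_n+Y_n\leq S_{n+1}$, where the $Y_n$ are independent and identically distributed (i.i.d.) $\sim\exp(\mu)$. It is then erased with probability $\epsilon\in[0,1)$, independently of everything else, and is delivered otherwise. We impose the sampling budget in the counting form
\begin{align}\label{eq:budget}
\limsup_{T\to\infty}\frac1T\bbE\left[\#\{n:S_n\leq T\}\right]\leq f_{\max}.
\end{align}

As in \cite{bas}, a packet carries one real number without distortion. In a \emph{linear policy}, this number is a finite linear combination of values $X_s^{[k]}$ with $s\leq S_n$. In a \emph{scheduling policy}, it is $X_{S_n}^{[k]}$ for one index $k$. The policies of \cite{bas} are scheduling policies. All policies in this paper are signal-independent, in one of two senses:
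\begin{enumerate}
\item \emph{Without feedback,} $S_n$ and the choice of linear combination are measurable functions of a random seed and of $Y_1,\dots,Y_{n-1}$.
\item \emph{With feedback,} they may also depend on which of the first $n-1$ packets were erased.
\end{enumerate}
Policies need not be stationary or have finite memory. Our converses charge the sensor only for packets. Our constructions in this model read at most one process value per packet, so they also obey \eqref{eq:budget} if readings are counted.

The receiver knows which combination each delivered packet carries. For example, it may share the seed and observe the service completions. It forms the minimum MSE estimates $\hat X_t^{[k]}$, and the cost of a policy is
\begin{align}
\mse=\limsup_{T\to\infty}\frac1T\int_0^T\sum_{k=1}^K\bbE\left[\left(X_t^{[k]}-\hat X_t^{[k]}\right)^2\right]dt.
\end{align}
Let $\mse_{\rm FB}$ and $\mse_{\rm NF}$ be the infima of $\mse$ over linear policies with and without feedback.

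Let $N(s,t]$ count the deliveries in $(s,t]$, and put
\begin{align}
F=\min\{\mu,f_{\max}\},\qquad\nu=(1-\epsilon)F.
\end{align}
On average, at most $1+\mu T$ packets start by time $T$, and the erasure of a packet is independent of its starting time. Hence every policy satisfies
\begin{align}\label{eq:rate}
\limsup_{T\to\infty}\frac1T\bbE[N(0,T]]\leq\nu.
\end{align}

We use two benchmarks. Let $m(x)=1-(1-e^{-x})/x$, with $m(\infty)=1$. If process $k$ is sampled periodically at rate $r$ with no delay or loss, its average MSE is $a_km(\lambda_k/r)$. Define
\begin{align}
\cS(\nu)=\min_{r_k\geq0,\ \sum r_k=\nu}\ \sum_{k=1}^Ka_km\!\left(\frac{\lambda_k}{r_k}\right),\qquad
\cD(\nu)=\min_{r_k\geq0,\ \sum r_k=\nu}\ \sum_{k=1}^K\frac{\sigma_k^2}{2(\theta_k+r_k)}.
\end{align}
Both are continuous and nonincreasing in $\nu$. The function $\cD$ is the causal Gaussian distortion-rate function, with rate measured in nats (cf.~\cite{gp}). If $\sigma_k/\theta_k$ is the same for all $k$, then so is $a_k/\lambda_k$. In that case Jensen's inequality shows that $r_k\propto\lambda_k$ is optimal in $\cS$, so
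\begin{align}\label{eq:Sclosed}
\cS(\nu)=m(x)\sum_ka_k,\qquad x=\frac1\nu\sum_k\lambda_k.
\end{align}

\section{Linear Policies: Problem Re-Formulation}

\subsection{The Error Covariance and Its Spectrum}

Condition on the seed, the service times, and the erasures. The delivered packets are then jointly Gaussian with the processes, and estimation is orthogonal projection onto their span. Let $P(t)$ be the resulting error covariance of the normalized vector $(X_t^{[k]}/\sqrt{a_k})_k$. Then $P(0)=I$, $0\preceq P\preceq I$, and the instantaneous sum MSE is $\sum_ka_kP_{kk}$. With $\Theta=\diag(\theta_k)$,
\begin{align}\label{eq:dyn}
\dot P=2\Theta-\Theta P-P\Theta\quad\text{between deliveries},\qquad P_+=P-vv^{\sf T}\quad\text{at a delivery}.
\end{align}
Here $v$ is the covariance of the normalized vector with the unit-variance innovation of the packet, and $v=0$ if the packet is redundant. The subscript $+$ denotes the value just after a delivery, and $[\cdot]^+$ denotes the positive part of a number or a symmetric matrix.

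We will use the following property of projections. If the span available to one receiver contains that of another with codimension at most $J$, then their error covariances differ by a positive semidefinite matrix of rank at most $J$. Before normalization, this matrix is at most $a_{\max}I$. Therefore,
\begin{align}\label{eq:rank}
J\text{ missing dimensions raise the sum MSE by at most }Ja_{\max}.
\end{align}

The next lemma replaces the age accounting used for scheduling policies.

\begin{lemma}\label{lem:pot}
Let $\phi:[0,\infty)\to[0,1]$ be nondecreasing and continuously differentiable. Let $b_k>0$ and $B=\diag(\sqrt{b_k})P\diag(\sqrt{b_k})$. Every linear policy, with or without feedback, satisfies
\begin{align}\label{eq:pot}
\frac1T\int_0^T\sum_k\lambda_k\bbE\Big[\big(\phi'(B)(b_kI-B)\big)_{kk}\Big]dt\leq\nu_T\triangleq\frac{\bbE[N(0,T]]+K}{T}.
\end{align}
\end{lemma}

\begin{Proof}
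Let $V=\tr\phi(B)\in[0,K]$. Between deliveries, $\dot V=\tr(\phi'(B)\dot B)$, which by \eqref{eq:dyn} equals $\sum_k\lambda_k(\phi'(B)(b_kI-B))_{kk}$. At a delivery, let $\xi(y)$ be the number of eigenvalues of $B$ above $y$ minus the same number for $B_+$. Eigenvalues interlace under a rank-one update, so $\xi(y)\in\{0,1\}$. Hence
\begin{align}\label{eq:shift}
V-V_+=\int_0^\infty\phi'(y)\xi(y)dy\leq1.
\end{align}
The integral of $\dot V$ over $[0,T]$ is therefore at most $K+N(0,T]$.
\end{Proof}

\subsection{A Transmission Clock and a Reading Order}

Both of our constructions use the following waiting rule. After each service, wait for zero time with probability $F/\mu$, and for an independent $\exp(F)$ time otherwise. The Laplace transform of $S_{n+1}-S_n$ is
\begin{align}\label{eq:clock}
\frac{\mu}{\mu+s}\left(\frac F\mu+\left(1-\frac F\mu\right)\frac{F}{F+s}\right)=\frac{F}{F+s}.
\end{align}
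So the gaps between starting times are i.i.d.\ $\sim\exp(F)$, and \eqref{eq:budget} holds.

\begin{lemma}\label{lem:order}
There is a random sequence of process indices with the following property. Let $\delta\in[0,1)$, and read the processes in this order at instants that are independent of the sequence and have i.i.d.\ $\exp((1-\delta)\nu)$ gaps. An ideal receiver that obtains each reading immediately has
\begin{align}
\mse\leq\cS(\nu)+a_{\max}(1+\delta K).
\end{align}
\end{lemma}

\begin{Proof}
Let $(r_k)$ attain $\cS(\nu)$, and put $\pi_k=r_k/\nu$ and $\rho=(1-\delta)\nu$. Processes with $\pi_k=0$ are never read. For the others, draw independent $U_k$ uniform on $[0,1]$, give the label $k$ to the points $(j+U_k)/\pi_k$, $j\geq0$, and list the labels of all points in increasing order of position.

Fix $k$. A given gap $\Gamma$ between consecutive readings of process $k$ is a sum of $M$ independent $\exp(\rho)$ variables, where $M$ counts all points in a half-open interval of length $1/\pi_k$. Given $U_k$, the count $M$ is a constant plus a sum of independent Bernoulli variables, and its mean is $1/\pi_k$. Thus $\bbE[z^M]\leq e^{-(1-z)/\pi_k}$ for $z\in[0,1]$. Take $z=\rho/(\rho+\lambda_k)$ and $y=\lambda_k/(\rho\pi_k)$, so that $1-z=\pi_kzy$. We get $\bbE[e^{-\lambda_k\Gamma}]\leq e^{-zy}$.

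Each gap contributes $(1-e^{-\lambda_k\Gamma})/\lambda_k\leq1/\lambda_k$ to the integral of $1-P_{kk}$, and gaps occur at almost sure rate $\rho\pi_k$. The long-term average of $\bbE[P_{kk}]$ is therefore at most
\begin{align}
1-\frac{1-e^{-zy}}{y}\leq m(y)+(1-z)e^{-zy}\leq m(y)+\pi_k.
\end{align}
Since $(1-\delta)y=\lambda_k/r_k$, we have $1-m(y)\geq(1-\delta)(1-m(\lambda_k/r_k))$, so $m(y)\leq m(\lambda_k/r_k)+\delta$. Multiplying by $a_k$ and summing completes the proof.
\end{Proof}

\section{Minimum Sum MSE with Erasure Feedback}

In this section, we bound what mixing can achieve when the sensor learns of every erasure. The statements about scheduling policies serve as baselines.

\begin{theorem}\label{thm:fb}
For arbitrary process parameters,
\begin{align}\label{eq:fb}
\cD(\nu)\leq\mse_{\rm FB}\leq\cS(\nu)+2a_{\max},
\end{align}
and every scheduling policy has $\mse\geq\cS(\nu)$. If $\sigma_k/\theta_k$ is the same for all $k$, and in particular for identical processes, then $\mse_{\rm FB}\geq\cS(\nu)$.
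\end{theorem}

\begin{Proof}
For the upper bound, use the clock \eqref{eq:clock} and the order of Lemma~\ref{lem:order}. Each packet carries a fresh sample of the current index, and the sensor moves to the next index only after a delivery. The unerased samples are taken with i.i.d.\ $\exp(\nu)$ gaps, and at most one of them is in service at any time. Lemma~\ref{lem:order} with $\delta=0$ and \eqref{eq:rank} give the bound.

For the lower bounds, fix $T$ and let $p_k=\frac1T\int_0^T\bbE[P_{kk}]dt\in(0,1]$. First, apply Lemma~\ref{lem:pot} with $\phi(0)=0$, $\phi'(y)=2[1-y]^+$, and $b_k=1/(2p_k)$. For $b>0$ and $y\geq0$,
\begin{align}
2[1-y]^+(b-y)\geq b-\tfrac12-2b\left(y-\tfrac12\right).
\end{align}
Indeed, for $y\leq1$ the right side is the tangent at $1/2$ to the convex left side, and for $y>1$ it is negative. The time average of $\bbE[B_{kk}]$ is $b_kp_k=1/2$, so \eqref{eq:pot} gives
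\begin{align}\label{eq:nat}
\sum_k\theta_k\left(\frac1{p_k}-1\right)\leq\nu_T.
\end{align}
Let $r_k$ be the $k$th term of this sum. Then $a_kp_k=\sigma_k^2/(2(\theta_k+r_k))$, so $\sum_ka_kp_k\geq\cD(\nu_T)$. Letting $T\to\infty$ and using \eqref{eq:rate} proves \eqref{eq:fb}.

Next, for $x>0$ define
\begin{align}\label{eq:phi}
q=e^{-x},\quad\beta=1-q,\quad\phi_x(y)=\gamma\int_0^{\min\{y,1\}}\frac{1-s}{1-\beta s}ds,\quad\gamma=\frac{\beta^2}{\beta-qx}.
\end{align}
The constant $\gamma$ makes $\phi_x(1)=1$. The integrand lies between $1-s$ and $1$, so $\gamma\in[1,2]$. Apply Lemma~\ref{lem:pot} with $\phi_x$, $b_k=1/\beta$, and $x=\sum_k\lambda_k/\nu_T$. Since $\phi_x'(y)(1/\beta-y)=(\gamma/\beta)[1-y]^+$, we obtain $(\gamma/\beta)\sum_k\lambda_k(1-p_k/\beta)\leq\nu_T$. Equivalently,
\begin{align}\label{eq:fluid}
\sum_k\lambda_kp_k\geq\beta\sum_k\lambda_k-\nu_T(\beta-qx)=m(x)\sum_k\lambda_k.
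\end{align}
If $a_k/\lambda_k$ is constant, \eqref{eq:Sclosed} and \eqref{eq:fluid} give $\sum_ka_kp_k\geq\cS(\nu_T)$. For a scheduling policy with arbitrary parameters, the same inequality follows by applying the case $K=1$ of \eqref{eq:fluid} to each process with its own deliveries. Letting $T\to\infty$ completes the proof.
\end{Proof}

\begin{remark}\label{rem:gap}
Inequality \eqref{eq:nat} says that a delivered linear sample is worth at most one nat. It is not a data-processing bound, since a noiseless sample has infinite mutual information with the source. The two benchmarks are close:
\begin{align}
\cS(2\nu)\leq\cD(\nu),\qquad\cS(\nu)\leq\Big(1+\frac1\nu\sum_k\theta_k\Big)\cD(\nu).
\end{align}
The first bound follows from $m(x)\leq x/(1+x)$. For the second, $m(x)\leq x/2$ gives $\cS(\nu)\leq(\sum_k\sigma_k)^2/(2\nu)$, and the Cauchy-Schwarz inequality gives $\cD(\nu)\geq(\sum_k\sigma_k)^2/(2\nu+2\sum_k\theta_k)$.
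\end{remark}

\section{Minimum Sum MSE without Erasure Feedback}

We now state the main result.

\begin{theorem}\label{thm:nf}
For arbitrary process parameters,
\begin{align}\label{eq:ach}
\mse_{\rm NF}\leq\cS(\nu)+2a_{\max}\left(1+\sqrt{\epsilon K}\right).
\end{align}
There is a continuous function $c:(0,\infty)\to(0,\infty)$ such that the following holds for all $K$, $\epsilon$, $\mu$, and $f_{\max}$. If the processes are identical, with $\theta_k=\theta$ and $a_k=a$, and $x=2\theta K/\nu$, then
\begin{align}\label{eq:conv}
\mse_{\rm NF}\geq\cS(\nu)+c(x)\,a\min\left\{\epsilon K,\sqrt{\epsilon K}\right\},
\end{align}
and every scheduling policy without feedback has
\begin{align}\label{eq:sched}
\mse\geq\cS(\nu)+c(x)\,a\,\epsilon K.
\end{align}
Consequently, for identical processes and $\epsilon K\geq\max\{1,16/c(x)^2\}$,
\begin{align}\label{eq:law}
\tfrac12c(x)\,a\sqrt{\epsilon K}\leq\mse_{\rm NF}-\mse_{\rm FB}\leq4a\sqrt{\epsilon K}.
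\end{align}
\end{theorem}

Inequality \eqref{eq:law} follows from \eqref{eq:ach}, \eqref{eq:conv}, and Theorem~\ref{thm:fb}. We prove \eqref{eq:ach} in Section~\ref{sec:ach}, \eqref{eq:conv} in Sections~\ref{sec:loss}--\ref{sec:couple}, and \eqref{eq:sched} in Section~\ref{sec:sched}. The function $c$ is the smaller of the two constants obtained there.

\subsection{A Feedback-Free Policy}\label{sec:ach}

For $\epsilon=0$, feedback carries no information, and \eqref{eq:ach} follows from Theorem~\ref{thm:fb}. Otherwise, put $\delta=\sqrt{\epsilon/K}$ and $p=(1-\delta)(1-\epsilon)$, and use the clock \eqref{eq:clock}. At each $S_n$, independently with probability $p$, the sensor reads the next process in the order of Lemma~\ref{lem:order} and stores the value. It then sends a combination of all stored values, with fresh i.i.d.\ Gaussian coefficients drawn from the seed. The readings have i.i.d.\ $\exp((1-\delta)\nu)$ gaps.

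Let $Q_n$ be the number of values stored by time $S_n$, minus the rank of the coefficient vectors of the unerased packets among the first $n$. An unerased packet almost surely raises this rank unless it is already full. Hence $Q_n$ is a random walk reflected at $0$, which moves up with probability $p\epsilon$ and down with probability $(1-p)(1-\epsilon)$. It starts at $0$, so it is stochastically dominated by its stationary geometric law, and
\begin{align}
\bbE[Q_n]\leq\frac{p\epsilon}{(1-p)(1-\epsilon)-p\epsilon}=\frac{p\epsilon}{1-\epsilon-p}\leq\frac\epsilon\delta.
\end{align}
During $[S_n,S_{n+1})$, the receiver misses at most $Q_{n-1}+1$ dimensions of the ideal receiver's span. The walk is independent of the clock. Lemma~\ref{lem:order} and \eqref{eq:rank} therefore give $\mse\leq\cS(\nu)+a_{\max}(2+\delta K+\epsilon/\delta)$, which is \eqref{eq:ach}.

\begin{remark}
The receiver does not wait until it can decode all readings. It pays only for the \emph{number} of missing dimensions.
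\end{remark}

\subsection{The Excess MSE as a Sum of Losses}\label{sec:loss}

For the rest of the proof of Theorem~\ref{thm:nf}, the processes are identical, $\lambda=2\theta$, and $x=\lambda K/\nu$. Take $q,\beta,\gamma,\phi_x$ from \eqref{eq:phi}. In Sections~\ref{sec:loss}--\ref{sec:couple}, we put $B=P/\beta$ and measure time in units of $\beta/\lambda$. Then \eqref{eq:dyn} becomes
\begin{align}\label{eq:B}
\dot B=I-\beta B,\qquad B_+=B-vv^{\sf T},
\end{align}
and the delivery rate in \eqref{eq:rate} becomes $\tilde\nu=K\beta/x$.

Let $V=\tr\phi_x(B)$. Between deliveries,
\begin{align}
\dot V=\gamma\tr[I-B]^+=\gamma\left(K-\tr B+\tr[B-I]^+\right).
\end{align}
To each delivery assign $\ell=1-(V-V_+)$, which is nonnegative by \eqref{eq:shift}. Define the \emph{loss} over $(s,t]$ by either of the two equal expressions
\begin{align}
L(s,t]&=\sum_{\text{deliveries in }(s,t]}\ell+\gamma\int_s^t\tr[B-I]^+\label{eq:L1}\\
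&=N(s,t]+\gamma\int_s^t(\tr B-K)+V(t)-V(s).\label{eq:L2}
\end{align}
The loss is nonnegative and additive over intervals. From \eqref{eq:phi}, $\gamma K=\tilde\nu+\gamma Km(x)/\beta$. Writing $n_T=\bbE[N(0,T]]/T$, we obtain, as $T\to\infty$,
\begin{align}\label{eq:excess}
\frac\gamma\beta\left(\frac1T\int_0^T\bbE[\tr P]dt-Km(x)\right)=\frac{\bbE[L(0,T]]}{T}+\tilde\nu-n_T+o(1).
\end{align}
Since $\cS(\nu)=aKm(x)$, it remains to bound the loss from below. We do so on windows of length
\begin{align}
\tau=c_0q^2,
\end{align}
where $c_0\in(0,1/2]$ is a small absolute constant chosen below. The \emph{window loss} is
\begin{align}
\Lambda(s)=L(s,s+\tau]+\tr[B(s)-I]^+.
\end{align}

\subsection{One Stream Cannot Be Efficient for Two Receivers}

\begin{lemma}\label{lem:two}
Consider a weak and a strong receiver that hold the same packets at time $s$. During $(s,s+\tau]$, the strong receiver gets every packet that the weak one gets, at the same instant. It also gets $J$ extra packets, all in $(s,s+\tau^2]$. Then, whatever linear combinations the packets carry, the two window losses add up to at least $\tau^6J$.
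\end{lemma}

The idea is as follows. An efficient extra packet gives the strong receiver an advantage of one unit in some direction. We show that efficient common packets cannot remove this advantage within the window. The strong receiver's own error in that direction grows again, so the weak receiver's error there rises above $1$, which \eqref{eq:L1} penalizes.

\begin{Proof}
Take $s=0$ and $J\geq1$. Let $B$ and $C$ be the scaled error covariances of the weak and the strong receiver, and let $\cE$ be the sum of their window losses. Suppose that $\cE\leq\tau^6J$. Throughout, $O(\cdot)$ hides absolute constants, which do not depend on $K$, $x$, or $c_0$.

\emph{Step 1: Reduction to bounded matrices.} At time $0$, reveal to both receivers the components of the signal along the eigenvectors of $B(0)$ whose eigenvalues exceed $2$. This sets these eigenvalues to $0$, leaves the others unchanged, and can only decrease all later covariances. In the expression for $\Lambda(0)$ given by \eqref{eq:L2}, an eigenvalue $y>2$ contributed $y-2>0$ to $\tr[B(0)-I]^+-V(0)$, and now it contributes $0$. The remaining terms are monotone in the covariance. So neither window loss increases, and we may assume $B(0)=C(0)\preceq2I$. By \eqref{eq:B},
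\begin{align}
0\preceq C\preceq B\preceq3I\quad\text{on }[0,\tau].
\end{align}

\emph{Step 2: Efficient packets reset an eigenvalue from $1$ to $0$.} For an update $B_+=B-vv^{\sf T}$, let $\xi$ be as in Lemma~\ref{lem:pot}. With $\psi(y)=2y-y^2$, expansion gives, for any symmetric matrix $H$,
\begin{align}\label{eq:psi}
\tr\psi(H+vv^{\sf T})-\tr\psi(H)=1-(1-|v|^2)^2-2v^{\sf T}Hv.
\end{align}
For $H=B_+$, the left side equals $\int_0^\infty2(1-y)\xi(y)dy$. Therefore,
\begin{align}\label{eq:defect}
(1-|v|^2)^2+2v^{\sf T}B_+v=\int_0^12(1-y)(1-\xi(y))dy+\int_1^\infty2(y-1)\xi(y)dy.
\end{align}
The first integral is at most $2\ell$, because $\ell=\int_0^1\phi_x'(1-\xi)dy$ and $\phi_x'(y)\geq1-y$. The second is the drop of $\Omega=\tr\big(([B-I]^+)^2\big)$ at the delivery. We have $\Omega(0)\leq\tr[B(0)-I]^+$ by Step~1, and $\dot\Omega\leq2\tr[B-I]^+$ between deliveries. So the sum of \eqref{eq:defect} over the window is at most twice the window loss. The same holds for $C$.

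At each delivery to the strong receiver, write $C_+=C-uu^{\sf T}$ and $B_+=B-vv^{\sf T}$, with $v=0$ for an extra packet. We have shown that
\begin{align}\label{eq:d}
d\triangleq(1-|u|^2)^2+2u^{\sf T}C_+u+2v^{\sf T}B_+v\qquad\text{satisfies}\qquad\sum d\leq2\cE.
\end{align}

\emph{Step 3: New packets barely overlap the advantage.} Let $\Delta=B-C$. Then $0\preceq\Delta\preceq3I$ and $\Delta(0)=0$. The rank of $\Delta(t)$ is at most the number $J(t)$ of extra packets delivered by time $t$. Moreover,
\begin{align}\label{eq:Delta}
\dot\Delta=-\beta\Delta,\qquad\Delta_++vv^{\sf T}=\Delta+uu^{\sf T}.
\end{align}
At a delivery, put $\alpha=u^{\sf T}\Delta u\in[0,9]$, and let $A(t)$ be the sum of $\alpha$ over $(0,t]$. We will show that $A(\tau)=O(\tau^3J)$, using the nonnegative quantities
\begin{align}
M_j=\tr(\Delta C^j),\qquad j=0,1,2,3.
\end{align}
For $j\geq1$, we have $\dot M_j=jM_{j-1}-(j+1)\beta M_j$ between deliveries. The jump of $M_j$ at a delivery is
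\begin{align}\label{eq:jump}
u^{\sf T}C_+^ju-v^{\sf T}C_+^jv-\tr\big(\Delta(C^j-C_+^j)\big).
\end{align}
The first two terms are $O(d)$, since $0\preceq C_+^j\preceq9C_+\preceq9B_+$. For the third, let $w=C_+u$, so that $|w|^2=O(d)$ and $u^{\sf T}w=O(d)$. Then $C-C_+=uu^{\sf T}$, and
\begin{align}
C^2-C_+^2&=|u|^2uu^{\sf T}+wu^{\sf T}+uw^{\sf T},\\
C^3-C_+^3&=(|u|^4+u^{\sf T}w)uu^{\sf T}+|u|^2(wu^{\sf T}+uw^{\sf T})+C_+wu^{\sf T}+uw^{\sf T}C_++ww^{\sf T}.
\end{align}
Using $|u|^2\leq3$, $\big||u|^2-1\big|\leq\sqrt d$, and $|\Delta u|^2\leq3\alpha$, we find that \eqref{eq:jump} equals $-\alpha+O(\sqrt{\alpha d}+d)$ for each of $j=1,2,3$. Summing, and using the Cauchy-Schwarz inequality with \eqref{eq:d}, we get
\begin{align}\label{eq:mom}
M_j(t)=\int_0^t\big(jM_{j-1}-(j+1)\beta M_j\big)-A(t)+O\left(\sqrt{A(\tau)\cE}+\cE\right).
\end{align}
Since $M_0\leq3J$, $M_1\geq0$, and $\cE\leq J$, the case $j=1$ gives $A(\tau)=O(J+\sqrt{A(\tau)J})$, and so $A(\tau)=O(J)$. The error term in \eqref{eq:mom} is therefore $O(\tau^3J)$. The cases $j=1$ and $j=2$ now give $M_1=O(\tau J)$ and then $M_2=O(\tau^2J)$ on $[0,\tau]$. Finally, the case $j=3$ and $M_3\geq0$ give
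\begin{align}\label{eq:A}
A(\tau)\leq3\int_0^\tau M_2+O(\tau^3J)=O(\tau^3J).
\end{align}

\emph{Step 4: The advantage persists.} Let $h_1,\dots,h_{J(t)}$ be the nonzero eigenvalues of $\Delta(t)$, padded with zeros if necessary, and put
\begin{align}
G(t)=\sum_{i=1}^{J(t)}(1-h_i)^2=J(t)-\tr\psi(\Delta(t)).
\end{align}
By \eqref{eq:psi} and \eqref{eq:Delta}, an extra packet changes $G$ by $(1-|u|^2)^2+2\alpha$. A common packet changes it by the same amount minus $(1-|v|^2)^2+2v^{\sf T}\Delta_+v\geq0$. Thus the upward jumps of $G$ total at most $2\cE+2A(\tau)=O(\tau^3J)$. Between deliveries, $\dot h_i=-\beta h_i$. Since $h(1-h)\leq1-h$ for every real $h$,
\begin{align}
\dot G=2\beta\sum_ih_i(1-h_i)\leq2\beta\sum_i(1-h_i)\leq2\beta\sqrt{JG}.
\end{align}
Hence $G(t)\leq O(\tau^3J)+2\beta\int_0^t\sqrt{JG}$. The square root of the right side grows at rate at most $\beta\sqrt J$, so $\sqrt{G(t)}\leq\beta t\sqrt J+O(\tau^{3/2}\sqrt J)$. For $t\in[\tau^2,\tau]$, we have $J(t)=J$, and therefore
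\begin{align}\label{eq:h}
\sum_{i=1}^J(1-h_i)\leq\sqrt{JG(t)}\leq\beta Jt+O(\tau^{3/2}J).
\end{align}

\emph{Step 5: The weak receiver overshoots.} By \eqref{eq:h}, $M_0=\sum_ih_i\geq J-O(\tau J)$ on $[\tau^2,\tau]$. Insert this, together with $M_1=O(\tau J)$ and \eqref{eq:A}, into \eqref{eq:mom} with $j=1$. This gives $M_1(t)\geq Jt-O(\tau^2J)$ on $[\tau^2,\tau]$. Since $B=C+\Delta$, on the same interval
\begin{align}
3\tr[B-I]^+&\geq\tr\big(\Delta(B-I)\big)=M_1-\sum_ih_i(1-h_i)\nonumber\\
&\geq M_1-\sum_i(1-h_i)\geq qJt-O(\tau^{3/2}J),
\end{align}
where we used \eqref{eq:h} and $1-\beta=q$. Integrate over $[\tau/2,\tau]$. By \eqref{eq:L1}, $\gamma\geq1$, and $\sqrt\tau=q\sqrt{c_0}$,
\begin{align}
3\cE\geq\left(\tfrac38-O(\sqrt{c_0})\right)q\tau^2J.
\end{align}
For a small enough absolute constant $c_0$, this gives $\cE\geq q\tau^2J/12>\tau^6J$, a contradiction.
\end{Proof}

\subsection{The Converse for Linear Policies}\label{sec:couple}

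Fix a policy without feedback, and condition on the seed and all service times. The completion times and the linear combinations are now fixed, while the erasures remain i.i.d. This is the only step in the proof of \eqref{eq:conv} that uses the absence of feedback. Write $\bbE'$ for the conditional expectation.

Fix $s$. Let $n$ be the number of completions in $(s,s+\tau^2]$, and put $z=(1-\epsilon)n$. Draw a uniformly random ordering of these $n$ packets, and two independent $\text{binomial}(n,1-\epsilon)$ variables $N_1,N_2$. For $i=1,2$, receiver $i$ gets the first $N_i$ packets in the ordering. All other packets have one common i.i.d.\ erasure pattern. Each receiver sees the true channel law, and the pair satisfies the hypothesis of Lemma~\ref{lem:two} with $J=|N_1-N_2|$.

The difference $N_1-N_2$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. So $\bbE'[J^2]=2\epsilon z$ and $\bbE'[J^4]\leq2\epsilon z+3(2\epsilon z)^2$. H\"older's inequality, $\bbE'[J^2]^3\leq\bbE'[J]^2\,\bbE'[J^4]$, and Lemma~\ref{lem:two} give
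\begin{align}\label{eq:small}
\bbE'[\Lambda(s)]\geq\frac{\tau^6}{2}\bbE'[J]\geq\frac{\tau^6\epsilon z}{\sqrt{1+6\epsilon z}}.
\end{align}

A policy might try to weaken \eqref{eq:small} by sending very large bursts, but such bursts are wasteful in themselves. By \eqref{eq:L2}, $\gamma\tau\leq1$, and $0\leq V\leq K$, we have $\Lambda(s)\geq N(s,s+\tau]-2K$. Hence $\bbE'[\Lambda(s)]\geq z/2$ when $z\geq4K$. Combining this with \eqref{eq:small} for $z\leq4K$, we get $\bbE'[\Lambda(s)]\geq\kappa z$ in all cases, where
\begin{align}
\kappa=\frac{\tau^6\epsilon}{\sqrt{1+24\epsilon K}}\leq\frac12.
\end{align}
Removing the conditioning yields $\bbE[\Lambda(s)]\geq\kappa\,\bbE[N(s,s+\tau^2]]$.

Now integrate over $s\in[0,T-\tau]$. By \eqref{eq:L1}, the integral of $\Lambda(s)$ is at most $(\tau+1)L(0,T]\leq2L(0,T]$. The integral of $N(s,s+\tau^2]$ is at least $\tau^2N(\tau^2,T-\tau]$. Since the service rate is finite, the expected number of deliveries in the two end intervals is bounded as $T\to\infty$. Therefore,
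\begin{align}
\frac{\bbE[L(0,T]]}{T}\geq\frac{\kappa\tau^2}{2}n_T-o(1).
\end{align}
By \eqref{eq:rate}, $n_T\leq\tilde\nu+o(1)$, so the right side of \eqref{eq:excess} is at least $\kappa\tau^2\tilde\nu/2-o(1)$. Using $\gamma\leq2$ and $\tilde\nu=K\beta/x$, we conclude that
\begin{align}
\mse-\cS(\nu)\geq\frac{a\beta^2\tau^8}{4x}\cdot\frac{\epsilon K}{\sqrt{1+24\epsilon K}}\geq\frac{a\beta^2\tau^8}{20x}\min\left\{\epsilon K,\sqrt{\epsilon K}\right\}.
\end{align}
This proves \eqref{eq:conv}.

\subsection{The Converse for Scheduling Policies}\label{sec:sched}

We return to the original time unit. Give the receiver each unerased sample at the instant it is taken, which can only help. Condition on the seed and the service times, and let $s_1\leq s_2\leq\cdots\leq T$ be the sampling instants of process $k$. Samples $i-j$ and $i$ are consecutive deliveries with probability $(1-\epsilon)^2\epsilon^{j-1}$. In that case the interval between them contributes $(1-e^{-\lambda(s_i-s_{i-j})})/\lambda$ to $\int_0^T(1-P_{kk})dt$. The interval after the last delivery contributes at most $1/\lambda$. Also, $\sum_i(s_i-s_{i-j})\leq jT$. If $n$ samples are taken in total by time $T$, concavity gives
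\begin{align}
\int_0^T\bbE'[K-\tr P]dt\leq\frac K\lambda+\sum_{j\geq1}(1-\epsilon)^2\epsilon^{j-1}\frac n\lambda\left(1-e^{-\lambda jKT/n}\right).
\end{align}
The right side is concave and increasing in $n$, and $\limsup_T\bbE[n]/T\leq F$. Let $\Gamma$ be $1-\epsilon$ times a $\text{geometric}(1-\epsilon)$ variable on $\{1,2,\dots\}$, so that $\bbE[\Gamma]=1$. Then
\begin{align}
\mse\geq aK\left(1-\frac{1-\bbE[e^{-x\Gamma}]}{x}\right)=\cS(\nu)+\frac{aK}{x}\bbE[g(\Gamma)],
\end{align}
where $g(y)=e^{-xy}-e^{-x}+xe^{-x}(y-1)$. The function $g$ is nonnegative, and strictly increasing for $y\geq1$. If $\epsilon\leq1/4$, then $\mathbb P(\Gamma\geq3/2)=\epsilon$. If $\epsilon>1/4$, then $\mathbb P(\Gamma\geq3/2)\geq\epsilon^{3/(2-2\epsilon)}\geq1/16$. Hence $\bbE[g(\Gamma)]\geq\epsilon g(3/2)/16$. This proves \eqref{eq:sched} and completes the proof of Theorem~\ref{thm:nf}.\,$\blacksquare$

\section{An Exactly Optimal Policy for Non-Identical Wiener Processes}

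Mixing also removes the conflicts that arise when processes need different sampling periods. We show this in a variant of the model. The processes are independent, circularly symmetric complex (that is, planar) Wiener processes with $\bbE|X_t^{[k]}|^2=\sigma_k^2t$. Each packet carries one complex linear combination and has service time exactly $1$. There are no erasures and no further sampling budget.

\begin{theorem}\label{thm:exact}
In this variant, the minimum sum MSE over all linear signal-independent policies is
\begin{align}\label{eq:exact}
\frac12\Big(\sum_k\sigma_k\Big)^2+\sum_k\sigma_k^2.
\end{align}
It is attained by sending $\sum_ke^{-\mathrm in\omega_k}X_n^{[k]}$ at each integer time $n\geq0$, where $0=\omega_1<\dots<\omega_K<2\pi$ maximize the concave function
\begin{align}\label{eq:gas}
\sum_{j<k}\sigma_j\sigma_k\log\sin\frac{\omega_k-\omega_j}{2}.
\end{align}
\end{theorem}

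\begin{Proof}
The unit delay adds exactly $\sum_k\sigma_k^2$ to the MSE, so we deliver packets instantly and prove that the minimum is $\bar\sigma^2/2$, where $\bar\sigma=\sum_k\sigma_k$. Let $r_k=\sigma_k/\bar\sigma$ and $R=\diag(r_k)$. Let $B$ be the Hermitian error covariance of $\tilde X=(X^{[k]}/\sqrt{\bar\sigma\sigma_k})_k$. The sum MSE is $\bar\sigma^2\tr(RB)$. We have $\dot B=R$ between deliveries, and a delivery subtracts a positive semidefinite matrix of rank at most one.

For the converse, let $V=\tr\phi(B)$ with $\phi(0)=0$ and $\phi'(y)=2[1-y]^+$. Then $\dot V\geq2-2\tr(RB)$, and $V$ drops by at most $1$ per delivery, as in \eqref{eq:shift}. There are at most $T+1$ deliveries in $[0,T]$. So the long-term average of $\tr(RB)$ is at least $1/2$.

For achievability, note that \eqref{eq:gas} tends to $-\infty$ at the boundary of its domain. Its maximum is therefore interior. By stationarity and invariance under a common rotation,
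\begin{align}\label{eq:equil}
\sum_{j\neq k}r_j\cot\frac{\omega_k-\omega_j}{2}=0\qquad\text{for all }k.
\end{align}
Let $v=(\sqrt{r_k})_k$, a unit vector, and let $U=\diag(e^{\mathrm i\omega_k})$. Define a Hermitian matrix $H$ by
\begin{align}
H_{kk}=\frac{1+r_k}{2},\qquad H_{kj}=\frac{\sqrt{r_kr_j}}{1-e^{\mathrm i(\omega_k-\omega_j)}}=\frac{\sqrt{r_kr_j}}{2}\left(1+\mathrm i\cot\frac{\omega_k-\omega_j}{2}\right),\quad j\neq k.
\end{align}
Then
\begin{align}\label{eq:lax}
Hv=v,\qquad H-vv^*+R=UHU^*.
\end{align}
The first identity follows from \eqref{eq:equil}, and the second holds entry by entry.

We claim that $H\succ0$. The spectrum of $H-vv^*$ is that of $H$ with one eigenvalue $1$ replaced by $0$. If the least eigenvalue of $H$ were nonpositive, it would also be the least eigenvalue of $H-vv^*$. Adding $R\succ0$ would then raise it strictly, although the sum is unitarily equivalent to $H$. This proves the claim.

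Packet $n$ equals $\bar\sigma v_n^*\tilde X_n$, where $v_n=U^nv$. Put $H_n=U^nHU^{-n}$. By \eqref{eq:lax}, if the covariance just before packet $n$ is $H_n$, then it is $H_n-v_nv_n^*$ just after it, and $H_{n+1}$ just before the next packet. The true initial covariance is $0\preceq H$, and conditioning is monotone in the prior covariance. Hence $B(n+t)\preceq H_n-v_nv_n^*+tR$ for $0\leq t<1$. The average of $\tr(RB)$ over each slot is therefore at most
\begin{align}
\sum_kr_k\left(\frac{1+r_k}{2}-r_k+\frac{r_k}{2}\right)=\frac12,
\end{align}
which matches the converse.
\end{Proof}

\begin{remark}
Up to the convention for delay, \eqref{eq:exact} is the familiar lower bound for weighted AoI scheduling \cite{kadota}. That bound assigns the period $\bar\sigma/\sigma_k$ to process $k$, which a slotted schedule cannot provide unless these ratios are integers. Mixing attains it for all variances. The off-diagonal part of $H$ has the cotangent form of the Lax matrices of Calogero-Moser systems \cite{moser}, here with unequal weights.
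\end{remark}

\section{Conclusion}

We studied the multi-process estimation system of \cite{bas} over all linear signal-independent policies. For identical processes at a fixed delivery rate per process and large $\epsilon K$, erasure feedback lowers the minimum sum MSE by order $\sqrt{\epsilon K}$. Schedulers lose at least order $\epsilon K$ without feedback, so mixing recovers almost all of that loss, but it cannot recover all of it. For arbitrary parameters, we gave a feedback-free policy that matches the best scheduler with feedback up to $2a_{\max}(1+\sqrt{\epsilon K})$, and a converse of one nat per delivered packet.

Several questions remain open. The constant $c(x)$ is very small, and we have not identified the best constant in the square-root law. For processes with unequal ratios $\sigma_k/\theta_k$, we locate the leading term of the optimum only between $\cD(\nu)$ and $\cS(\nu)$. The square-root lower bound is proved only for identical processes, because Lemma~\ref{lem:two} uses that the covariance drift is the same in every direction. Quantized packets and signal-dependent policies are not covered by our results.

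\end{document}
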